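# CERTIFICATION IN OFFLINE IMITATION LEARNING: THE AFFINE CORE AND THE CURSE OF HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive imitation methods describe a state by the features that tell the behavior sources apart. We ask which new policies such features can vouch for when the learner also has complete trajectories and logged rewards. With transitions withheld, Anonymous (2027) showed that a regularized target is identified exactly when its reweighting lies in the *affine core*, the set of nonnegative signed mixtures of source occupancies. We prove that in large state spaces the core is also the limit of what trajectories can establish efficiently. For positive feature dynamics, the return of a core policy can be certified from $O(\varepsilon^{-2})$ trajectories at every horizon $H$. For a policy that stays outside the core, valid confidence intervals are essentially vacuous until the sample size reaches $\exp(HI+O(\sqrt H))$, where $I$ is its per-step Kullback–Leibler (KL) divergence from the nearest source. This is the cost of importance sampling, and it persists under bounded concentrability. A general form of the result covers every finite feature model and every Markov policy on the features. We also show that one classifier suffices to attain the return of the best core policy, and that no learner can guarantee more from subexponentially many trajectories. If the features retain only the state-conditional score, the guarantee falls to the return of the best single source.

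## 1 INTRODUCTION

Methods that learn from contrasting demonstrations begin by fitting a discriminator between behavior sources (Jang et al., 2023; Hoang et al., 2026). That step is supervised learning. They then output a policy that no source followed. What does an exact discriminator tell us about that policy?

Consider patient records collected under two treatment protocols. Suppose a few features carry all the evidence about which protocol was used, and that they evolve like a Markov chain in the logs. It is tempting to discard the other measurements and plan a better protocol on these features. But the discarded measurements may record something, such as a cumulative exposure, that the two protocols happen to affect equally. A third protocol could affect it differently.

Anonymous (2027) studied a tabular auditor who sees source occupancies and no transitions, and found that the affine core governs identification. That paper makes no claim about task return, and its impossibility results depend on withholding successor states. Real logs contain successors, so the core might seem to be an artifact of the interface.

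We show that it is not. Our learner receives whole trajectories, rewards, the source policies, and features on which the source density ratios are exact. We require only that its guarantees not deteriorate with the number of states. Our contributions are:

- **The cost of certification.** For every finite feature model and Markov feature policy, we determine the exponent of the number of trajectories needed to certify its return accurately. For positive dynamics, steps taken inside the core are free. Every step after the first exit is charged at the importance-sampling rate (Theorem 5.1, Corollary 5.2).
- **Guaranteed return.** Signed cloning from one realizable classifier competes with the whole core. Any gain beyond the core must be paid for in an indistinguishable environment (Theorem 5.3).
- **Target identification with links.** The criterion of Anonymous (2027) remains necessary with any number of linked trajectories (Theorem 5.4).

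## 2 RELATED WORK

Marginalized importance sampling avoids exponential variance by estimating the *target's* occupancy ratio (Liu et al., 2018), and efficiency bounds show its dependence on the Markov property (Kallus & Uehara, 2020). Work on abstraction asks for features that are Markov (Allen et al., 2021; Hao et al., 2024) or retain the target's evaluation weights (Lee et al., 2026). We assume only that the features retain ratios *between sources*, a sequential analogue of the surrogacy criterion of Prentice (1989). Affine extrapolation between training distributions also appears in domain generalization (Krueger et al., 2021).

The closest lower bounds exhibit particular hard families. Foster et al. (2022) treat transition data under value realizability. Jia et al. (2024) obtain exponential hardness from trajectories, with value realizability and concentrability polynomial in $H$. Hu & Wager (2023), Jajoo (2026) and Luo et al. (2026) treat partially observed processes. Our assumption differs from value realizability. Under it we obtain bounds at every instance, with matching exponents and an exact boundary between easy and hard policies. Chatterjee & Diaconis (2018) showed that importance sampling needs about $e^{\mathrm{KL}}$ samples. Our upper bound uses their truncation idea, while our lower bound applies to all procedures.

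We borrow four other tools. Random relabeling of states follows Foster et al. (2022) and Jia et al. (2024). Turning a null vector into a bit independent of a label is familiar from perfect privacy (Calmon et al., 2015). Our counters are cumulative-sum tests (Page, 1954). The core, source-orthogonal perturbations and the policy-extraction inequality come from Anonymous (2027).

## 3 PRELIMINARIES

**MDP representation.** An *environment* $M$ is a finite, fully observed Markov decision process (MDP) with actions $\mathcal A$ and a known map $\phi$ from states to a finite feature set $\mathcal Z$. We write $z=\phi(s)$ and $e=(z,a)$. An occupancy evaluated at feature arguments denotes its feature marginal. We use two conventions, each with returns $J_M(\pi)\in[0,1]$.

- *Finite horizon.* Actions are taken at $h=0,\dots,H-1$, and a Bernoulli reward is paid at the final state. The state–action law at step $h$ is $\rho^\pi_h$.
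- *Discounted.* An episode stops after each step with probability $1-\gamma=1/H$. Its last state–action pair then has the normalized discounted occupancy $\rho^\pi$ as its law. Rewards are Bernoulli with mean $r$, and $J_M(\pi)=\langle\rho^\pi,r\rangle$.

**Demonstration data.** There are $m$ source policies $\pi_i(a\mid z)>0$, with occupancies $\rho_i$, state marginals $d_i$ and returns $J_i$. In finite horizon, policies may depend on $h$. The logs contain $n$ independent complete episodes from each source.

**Joint and conditional evidence.** The sources act through $\phi$, so the conditional scores $\log(\pi_i/\pi_j)$ are functions of $e$. We call such features *conditionally exact*. They are *jointly exact* if the joint scores $\log(\rho_i(s,a)/\rho_j(s,a))$ are also functions of $e$. Equivalently, there is a single kernel $\nu$ with

$$\rho_i(s,a)=\rho_i(z,a)\,\nu(s\mid z)\qquad\text{for all } i. \tag{1}$$

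In finite horizon we require this at each step, and for the final state, with kernels $\nu_h$. The *affine core* is

$$\mathcal C_X=\Big\{v_\alpha=\textstyle\sum_i\alpha_i\rho_i:\ \sum_i\alpha_i=1,\ v_\alpha\ge0\Big\}.$$

## 4 FROM TRAJECTORY LOGS TO A CERTIFICATE

**The most favorable environment.** A *reference* is an MDP on $\mathcal Z$ with initial law $\mu_0$ and kernel $P$. Its *noise lift* of size $N$ appends a fresh uniform label in $\{1,\dots,N\}$ to the state at every step. In a noise lift the features really are Markov and everything else really is irrelevant. The learner does not know this, so its claims must also hold elsewhere.

**Compatible environments.** Fix a finite-horizon reference. Let $\mathfrak M_{\rm cond}$ contain the environments in which each triple $(z_h,a_h,z_{h+1})$ has, under each source, the same law as in the reference. Let $\mathfrak M_{\rm joint}$ contain those that are also jointly exact.

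**Certificates.** Fix a policy $\pi=(\pi_h(a\mid z))_h$. A *certificate* for a class is an interval that contains $J_M(\pi)$ with probability at least $0.9$ for every $M$ in the class. It may use the logs, $\phi$, $\mu_0$, $P$ and all the policies.

Let $n_{\rm joint}(\varepsilon)$ be the least $n\ge1$ for which some certificate for $\mathfrak M_{\rm joint}$ has length at most $\varepsilon$, with probability at least $0.9$, in every noise lift of the reference. Define $n_{\rm cond}(\varepsilon)$ likewise.

## 5 THEORETICAL ANALYSIS

We take up three questions: *which policies can trajectories certify, how much return can a learner guarantee, and do linked transitions determine the regularized target?*

### 5.1 When Do Trajectories Certify a Policy?

**Leaving the core.** All quantities in this paragraph and the next are computed in the reference. Define

$$\delta_h=\sum_{z'}\ \min_{\alpha\in\mathbb R^m}\ \sum_e P_h(z'\mid e)\,\Big|\rho_h^\pi(e)-\sum_i\alpha_i\rho_{i,h}(e)\Big|. \tag{2}$$

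If $P_h>0$, then $\delta_h=0$ exactly when $\rho^\pi_h$ lies in the step-$h$ core. For sparse kernels, the coefficients may vary with the successor. The *exit time* $\tau$ is the first $h$ with $\delta_h>0$, or $H-1$ if there is none.

**The importance-sampling exponent.** Put

$$\Lambda_i(t)=\sum_{h=t}^{H-1}\log\frac{\pi_h(a_h\mid z_h)}{\pi_{i,h}(a_h\mid z_h)},\qquad K(t)=\min_i\mathbb E_\pi\Lambda_i(t),\qquad \sigma(t)=\sum_i\mathbb E_\pi\big|\Lambda_i(t)-\mathbb E_\pi\Lambda_i(t)\big|.$$

Thus $K(t)$ is the KL divergence from the nearest source, accumulated from step $t$ onward, and $\sigma(t)$ measures fluctuations. The *concentrability* of an environment is $\max_{i,h,s,a}\rho_h^\pi(s,a)/\rho_{i,h}(s,a)$, over reachable states. Let $C_0$ be that of the reference.

**Theorem 5.1 (Cost of certification).** *Take any finite-horizon reference with terminal reward means in $[r_0,1-r_0]$, where $r_0>0$. Take any policy $\pi$ as above and any $\varepsilon\in(0,1)$. Write $K=K(\tau+1)$ and $\sigma=\sigma(\tau+1)$.*

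*(a) We have*
$$\log n_{\rm joint}(\varepsilon)\le K+\frac{2\sigma}{\varepsilon}+\log\frac{1281\,C_0}{\varepsilon^2}.$$
*In particular, $n_{\rm joint}(\varepsilon)\le1281\,C_0/\varepsilon^2$ if every $\delta_h$ is zero.*

*(b) If $\varepsilon<r_0\delta_\tau$, then*
$$\log n_{\rm joint}(\varepsilon)\ge K-\frac{2(\sigma+m)}{\delta_\tau}-\log(14m).$$
*This holds even if coverage is required only in environments with concentrability at most $2C_0$.*

*(c) With conditional exactness alone,*
$$K(0)-\frac{5(\sigma(0)+m)}{1-\varepsilon}-\log(14m)\le\log n_{\rm cond}(\varepsilon)\le K(0)+\frac{2\sigma(0)}{\varepsilon}+\log\frac{1281}{\varepsilon^2}.$$

No mixing or positivity of the dynamics is assumed. For fixed $m$ and fixed $\varepsilon<r_0\delta_\tau$, the exponents in (a) and (b) match whenever $\sigma+\log C_0+1=o(K)$. The optimal procedure reweights features at the exit time and uses trajectory importance sampling afterwards. Returning to the core later does not reduce the cost. Part (c) shows that conditioning the features removes the free initial stretch entirely.

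The lower bound must hide a harmful mechanism in a part of the state that carries no evidence about the source. We first extract a bit that is fair under every source and biased under $\pi$. We then bury it in a tape of decoy bits, under a pointer that moves by the log-likelihood ratios. At the end the reward reads the tape at a fixed offset from the pointer. Under $\pi$ it usually finds the buried bit. Under a source it almost always finds a decoy. Section B.1 gives the proof.

When the policy stays outside the core, the ambiguity is total.

**Corollary 5.2 (Cutoff).** *Fix a time-homogeneous reference with $P>0$ and terminal means in $(0,1)$. Fix stationary sources whose stationary occupancies are linearly independent. Let $\pi$ be stationary, with stationary state law $d^\pi_\infty$ and stationary occupancy outside their core. Put*
$$I=\min_i\sum_z d^\pi_\infty(z)\,D_{\rm KL}\big(\pi(\cdot\mid z)\,\|\,\pi_i(\cdot\mid z)\big)>0.$$
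*Then, for every fixed $\varepsilon\in(0,1)$,*
$$\log n_{\rm joint}(\varepsilon)=HI+O(\sqrt H).$$
*The lower bound uses only environments whose concentrability is bounded independently of $H$.*

An interval of length $0.99$ therefore costs the same exponent as one of length $0.01$. Below the cutoff, the logs cannot show whether $\pi$ almost always succeeds or almost always fails.

### 5.2 How Much Return Can Be Guaranteed?

We now let the learner choose the policy, in the discounted setting. For $\sum_i\alpha_i=1$ and $\lambda\ge1$, define

$$G_\lambda(\alpha)=\sum_i\alpha_iJ_i-\lambda\|(v_\alpha)_-\|_1,\qquad V_\lambda=\sup_\alpha G_\lambda(\alpha),\qquad V_{\rm core}=\max_{v\in\mathcal C_X}\langle v,r\rangle,$$

where $(\cdot)_-$ is the negative part. The penalty lets a signed mixture be slightly negative on rare pairs. Always $V_{\rm core}\le V_\lambda\le1$. In a reference, $V_\lambda=V_{\rm core}$ once $\lambda\ge1/\min_e\max_i\rho_i(e)$ (Section B.2).

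**Signed cloning.** Let $\Theta$ be a finite class of conditional laws $\theta(i,a\mid s)$ for the source label and action. Fit $\hat\theta$ by maximum likelihood. Choose $\hat\alpha$ to maximize a held-out estimate of $G_{2H}$ over $\|\alpha\|_\infty\le B$, where $B\ge1$. This is a concave problem in $m$ variables. Output

$$\hat\pi(a\mid s)\propto\Big(\sum_i\hat\alpha_i\,\hat\theta(i,a\mid s)\Big)_+.$$

**Theorem 5.3 (Guaranteed return).** *There is a universal constant $C$ for which the following hold for all $n\ge2$.*

*(a) In any environment, suppose $\Theta$ contains $\theta^*(i,a\mid s)=\rho_i(s,a)/\sum_jd_j(s)$. With probability at least $1-1/n$,*
$$J(\hat\pi)\ge\max_{\|\alpha\|_\infty\le B}G_{2H}(\alpha)-CHmB\sqrt{\frac{\log|\Theta|+m\log n}{n}}.$$

*(b) Take any reference with $P(z'\mid e)\ge\beta q(z')$ for some $\beta>0$ and probability vector $q$. Fix $\lambda\ge1$ and put $V=V_\lambda$. For every learner there are a noise lift $M_0$ and a jointly exact environment $M_1$, with the same states and the same $\theta^*$, in which its expected returns $\bar J_0,\bar J_1$ satisfy*
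$$V\bar J_0+(1-V)\bar J_1\le V+\frac C\beta\sqrt{\frac{\lambda\log(3mnH)}{H}}. \tag{3}$$
*The learner may know the reference and may output any randomized rule depending on the history of states and actions.*

*(c) If $M_1$ need only be conditionally exact, with no requirement on $\theta^*$, then (3) holds with $V=\max_iJ_i$ and $\lambda=1$.*

Part (a) needs no value-function class and no Bellman completeness. Part (b) applies even when $|\Theta|=1$. It says that a learner who beats $V$ by $\Delta$ in $M_0$ falls about $V\Delta/(1-V)$ below it in $M_1$.

The two parts meet. Fix a positive reference and sources with linearly independent stationary occupancies, and let $H\to\infty$ with $H^3\le n\le e^{o(H)}$. Then $B$ and $\lambda$ can be taken constant. The return that can be guaranteed is $V_{\rm core}+o(1)$ with joint evidence and $\max_iJ_i+o(1)$ with conditional evidence.

### 5.3 Do Linked Transitions Determine the Target?

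Keep the discounted setting, with $0<\gamma<1$. Let $\rho^b$ be a mixture of the sources, $f(e)$ a score and $\eta>0$. Let $\mathcal T(M)$ be the feature marginal of the occupancy of $M$ that maximizes $\langle\rho,f\rangle-\eta^{-1}D_{\rm KL}(\rho\|\rho^b)$. The divergence is taken over the states and actions of $M$. The tilt is $w(e)\propto\rho^b(e)\exp\{\eta f(e)\}$.

**Theorem 5.4 (Identification with links).** *Take a reference with $P>0$ and $|\mathcal Z|,|\mathcal A|\ge2$. If $w\in\mathcal C_X$, then $\mathcal T(M)=w$ for every jointly exact $M$ with these feature-level source occupancies. Otherwise there is $\Delta>0$ such that, for every $n$, every estimator of $\mathcal T(M)$ from complete episodes has expected $L_1$ error at least $\Delta$ in some such $M$.*

The criterion is that of Anonymous (2027, Theorem 5.1). Their proof changes the transition frequencies, which linked data would reveal. Ours leaves the whole law of the feature trajectories unchanged (Section B.3). In particular, their two-state reversal between joint and conditional targets survives access to trajectories.

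## 6 WORKED EXAMPLE

Take a single feature, three actions, and sources $\pi_1=(0.6,0.2,0.2)$ and $\pi_2=(0.4,0.3,0.3)$. The core is $\{(1-2x,x,x):0\le x\le1/2\}$. Theorem 5.1 and Corollary 5.2 give the following costs, with exponents rounded.

| Policy | In the core? | Joint evidence | Conditional evidence |
|---|---|---|---|
| $(0,\,0.5,\,0.5)=3\pi_2-2\pi_1$ | yes | $O(\varepsilon^{-2})$ | $e^{0.511H}$ |
| $(0,\,0.51,\,0.49)$ | no | $e^{0.511H}$ | $e^{0.511H}$ |
| $(0.4,\,0.35,\,0.25)$ | no | $e^{0.0084H}$ | $e^{0.0084H}$ |

The first policy is far from both sources, yet cheap to certify. Changing it by one percentage point restores the full exponent. The third policy is close to a source and still exponentially expensive.

With per-step rewards $(0,1,\tfrac12)$, Theorem 5.3 gives a guaranteed return of $0.45$ from conditional evidence and $0.75$ from joint evidence. A learner who knew that the rest of the state was noise would obtain $1$.

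## 7 CONCLUSION

For positive feature dynamics, an exact discriminator certifies the affine core at a cost independent of the horizon. After a policy leaves the core, the discriminator does not improve the importance-sampling exponent. The lower bounds require large state spaces, and they do not apply to a learner given a realizable model of the target's value function or occupancy ratio. They show that some assumption beyond an exact discriminator is needed to improve safely on signed mixtures of the demonstrators.

## APPENDIX

**Appendix roadmap.** Section A shows how to conceal a finite register in a fully observed state without disturbing joint exactness. Section B proves the results in the order stated.

## A HIDDEN REGISTERS

A *register lift* is an environment with states $(z,y)\in\mathcal Z\times\mathcal Y$ and $\phi(z,y)=z$. Let $N$ be a multiple of $|\mathcal Y|$, and let $g:\mathcal Y\times[N/|\mathcal Y|]\to[N]$ be a bijection. The *disguise* of the lift by $g$ has states $(z,g(y,j))$, where $j$ is drawn uniformly afresh at every step.

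The disguise is a fully observed MDP. It only adds independent noise and renames states. It therefore preserves exactness, concentrability, the returns of feature policies and $\mathcal T$.

**Lemma A.1.** *Let $g$ be uniformly random. Consider an interaction of finitely many episodes, where later episodes may use a policy learned from earlier ones. Compare it with the interaction in which the labels are independent and uniform and $y$ is never shown. The total variation distance between the two tends to zero as $N\to\infty$, uniformly over learners.*

*Proof.* Suppose at most $T$ states are generated. Draw independent uniform $j_1,\dots,j_T$ and labels $l_1,\dots,l_T$. Reveal $g$ gradually, setting $g(y_t,j_t)=l_t$ as long as no $j$ and no $l$ has repeated, and complete it uniformly otherwise. The two interactions agree unless a repeat occurs, which has probability at most $T^2|\mathcal Y|/N$. For geometric episode lengths, first choose $T$ large. ∎

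In lower bounds we may thus treat $y$ as hidden and compare only the laws of features, actions and rewards.

**Lemma A.2.** *Let the features follow $P$, and let the register move by a kernel $\Gamma(y'\mid y,e,z')$. Draw $y_0\sim\nu$ independently of $z_0$. Suppose that for all $i,z',y'$,*

$$\sum_{e,y}\rho_i(e)P(z'\mid e)\,\nu(y)\,\Gamma(y'\mid y,e,z')=\nu(y')\sum_e\rho_i(e)P(z'\mid e). \tag{4}$$

*Then source $i$ has occupancy $\rho_i\otimes\nu$, so the lift is jointly exact. In finite horizon the same holds with $\nu_h$ on the left and $\nu_{h+1}$ on the right.*

*Proof.* By (4), $d_i\otimes\nu$ solves the discounted flow equation of $\pi_i$, whose solution is unique. In finite horizon, (4) is the induction step. ∎

## B PROOFS OF CERTIFICATION, RETURN AND IDENTIFICATION

### B.1 The cost of certification

**Proof strategy.** Until the exit time, $\pi$ inherits the factorization (1), which gives the upper bound. At the exit time, duality supplies a bit that distinguishes $\pi$ from all the sources. Lemma B.2 carries that bit to the final step unnoticed.

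**Lemma B.1.** *In every $M\in\mathfrak M_{\rm joint}$ and for every $h\le\tau$, the law of $(s_h,a_h)$ under $\pi$ is $\rho_h^\pi(e)\,\nu_h(s\mid z)$, with $\rho^\pi_h$ computed in the reference.*

*Proof.* The claim holds at $h=0$. Assume it at some $h<\tau$, and fix $z'$. Since $\delta_h=0$, there is $\alpha$ with $\rho^\pi_h(e)=\sum_i\alpha_i\rho_{i,h}(e)$ whenever $P_h(z'\mid e)>0$. By compatibility, only these $e$ send mass to a state $s'$ with $\phi(s')=z'$. Hence

$$\Pr_\pi(s_{h+1}=s')=\sum_i\alpha_id_{i,h+1}(s')=\nu_{h+1}(s'\mid z')\sum_i\alpha_id_{i,h+1}(z').$$

The last sum equals $\sum_e\rho_h^\pi(e)P_h(z'\mid e)$. Multiplying by $\pi_{h+1}(a\mid z')$ completes the induction. ∎

**The upper bounds.** Let source $i$ attain $K$, and write $\Lambda=\Lambda_i(\tau+1)$. By Lemma B.1, in every $M\in\mathfrak M_{\rm joint}$ the weight

$$U=\frac{\rho^\pi_\tau(e_\tau)}{\rho_{i,\tau}(e_\tau)}\exp(\Lambda)$$

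is the density of the episode from step $\tau$ onward under $\pi$, relative to source $i$. Let $Y$ be the terminal reward and $\mathcal G=\{\Lambda\le K+2\sigma/\varepsilon\}$. Put

$$A_1=\mathbb E_i[U1_{\mathcal G}Y],\qquad A_0=\mathbb E_i[U1_{\mathcal G}(1-Y)].$$

Then $A_1\le J_M(\pi)\le1-A_0$. Both integrands have second moment at most $C_0\exp(K+2\sigma/\varepsilon)$. Take $n\ge1280\,C_0\exp(K+2\sigma/\varepsilon)/\varepsilon^2$. By Chebyshev's inequality, both empirical means are within $\varepsilon/8$ with probability at least $0.9$.

On that event the interval $[\hat A_1-\varepsilon/8,\ 1-\hat A_0+\varepsilon/8]$ contains $J_M(\pi)$, and its length is at most $\Pr_\pi(\mathcal G^c)+\varepsilon/2$. In a noise lift, Markov's inequality gives $\Pr_\pi(\mathcal G^c)\le\varepsilon/2$. This proves (a). The same argument with $K(0)$, $\sigma(0)$ and $U=\exp(\Lambda_i(0))$ needs no joint exactness and proves the upper bound in (c).

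**Carrying a flag.** Let $R(z)$ be the terminal mean in the reference.

**Lemma B.2.** *Consider a register lift, defined up to time $t$, whose features follow $P$ and whose register at time $t$ is a flag $F\in\{0,1\}$. Let $p_0,\omega\in(0,1)$. Let $\chi:\mathcal Z\to[-1,1]$ satisfy $R+(x-p_0)\chi\in[0,1]$ for $x\in\{0,1\}$. Then there are a continuation $M'$, whose features also follow $P$, and a function $\psi\in[0,1]$ of the feature–action path, such that:*

1. *$J_{M'}(\pi)=\mathbb E_\pi[R(z_H)+\psi\,(F-p_0)\,\chi(z_H)]$ and $\mathbb E_\pi[1-\psi]\le\omega$.*
2. *With the register hidden, the logs differ in total variation from the reference logs by at most*
$$mn\exp\big\{-K(t)+(\sigma(t)+m)/\omega+1\big\}. \tag{5}$$
3. *Suppose that under each source $F$ is Bernoulli$(p_0)$ and independent of $z_t$. Then from time $t$ onward $M'$ is jointly exact and has concentrability at most $C_0/p_0$.*

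*Proof.* Write $\Lambda_i=\Lambda_i(t)$, $K_i=\mathbb E_\pi\Lambda_i$ and $D=\lceil H(\sigma(t)+m)/\omega\rceil$. Define the integers

$$j_{i,h}(e)=\Big\lfloor H\log\frac{\pi_h(a\mid z)}{\pi_{i,h}(a\mid z)}\Big\rfloor,\qquad \Delta_i=\sum_{h\ge t}j_{i,h}(e_h)-\lfloor HK_i\rfloor.$$

Where $\pi_h(a\mid z)=0$, take $j_{i,h}(e)$ finite but so negative that any path using $e$ at step $h$ has $\Delta_i\le-D$. On all other paths,

$$|\Delta_i-H(\Lambda_i-K_i)|\le H. \tag{6}$$

*Construction.* Choose an integer $Q$ with $DQ>2(D+\max|\Delta_i|)$, where the maximum is over sources and paths. Divide the torus $(\mathbb Z/DQ\mathbb Z)^m$ into $Q^m$ cubical cells of side $D$. The new register is a pointer on the torus together with a tape holding one bit per cell.

At time $t$, draw the pointer uniformly and move $F$ into its cell. Fill the other cells with independent Bernoulli$(p_0)$ bits. At each step $h\ge t$, add $(j_{i,h}(e_h))_i$ to the pointer and leave the tape unchanged. At time $H$, subtract $(\lfloor HK_i\rfloor)_i$ from the pointer, and let $F'$ be the bit in the resulting cell. The terminal mean is $R(z_H)+(F'-p_0)\chi(z_H)$.

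*Return.* Given the path and $F$, the final cell is the initial one with probability

$$\psi=\prod_i\big(1-|\Delta_i|/D\big)_+.$$

Otherwise $F'$ is an independent Bernoulli$(p_0)$ bit. Thus $F'-p_0$ has conditional mean $\psi\,(F-p_0)$. By (6), $\mathbb E_\pi[1-\psi]\le\sum_i\mathbb E_\pi|\Delta_i|/D\le\omega$. This proves item 1.

*Logs.* Feature–action paths have the reference law. Given a path with $\psi=0$, so does the reward. If $\psi>0$, then $|\Delta_i|\le D-1$ for every $i$, so (6) gives

$$\Lambda_i\ge K(t)-(\sigma(t)+m)/\omega-1.$$

Since $\mathbb E_i\exp(\Lambda_i)=1$, Markov's inequality bounds the probability of this event under source $i$. Summing over the $mn$ episodes gives (5).

*Exactness.* Let $\nu$ be the law of a uniform pointer and an independent i.i.d. Bernoulli$(p_0)$ tape. Under the hypothesis of item 3, the register at time $t$ has law $\nu$ and is independent of $z_t$ under each source. Every translation of the pointer preserves $\nu$, so (4) holds at all later steps. Finally, given any path, only one tape bit has a law other than Bernoulli$(p_0)$ at time $t$. The register therefore has density at most $1/p_0$ with respect to $\nu$, and translations preserve this bound. ∎

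**From two lifts to a lower bound.** Suppose two lifts in the relevant class have returns more than $\varepsilon$ apart, and that (5) is at most $1/5$ for both. A certificate covers the return in each of their disguises. By Lemma A.1, in a large noise lift it covers each of the two returns with probability at least $0.7-o(1)$. It covers both with probability at least $0.4-o(1)$, so it cannot have length at most $\varepsilon$ with probability $0.9$. Any sufficient $n$ must therefore satisfy

$$\log n\ge K(t)-(\sigma(t)+m)/\omega-\log(14m). \tag{7}$$

**A bit that the sources cannot bias.** Apply $L_1$ duality to each term of (2). This gives $u_h(e,z')\in[-1,1]$ with

$$\sum_e\rho_{i,h}(e)P_h(z'\mid e)u_h(e,z')=0\quad\text{for all }i,z',\qquad \sum_{e,z'}\rho^\pi_h(e)P_h(z'\mid e)u_h(e,z')=\delta_h.$$

During transition $h$, draw $b_h\in\{\pm1\}$ with mean $u_h(e_h,z_{h+1})$. Appending $b_h$ to the register satisfies (4) with $\nu_{h+1}=\nu_h\otimes\mathrm{Unif}\{\pm1\}$. Under $\pi$, however, $\mathbb E_\pi b_h=\delta_h$.

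**Proof of Theorem 5.1(b).** Apply Lemma B.2 with $t=\tau+1$, $F=(1+b_\tau)/2$, $p_0=1/2$, $\omega=\delta_\tau/2$ and $\chi=\pm2r_0$. Both lifts lie in $\mathfrak M_{\rm joint}$ and have concentrability at most $2C_0$. Their returns differ by

$$2r_0\,\mathbb E_\pi[\psi b_\tau]\ge2r_0(\delta_\tau-\omega)=r_0\delta_\tau>\varepsilon.$$

Now apply (7). ∎

**Strong flags.** Put $\omega=(1-\varepsilon)/5$. Suppose that $p_0\le r_0$ and $\Pr_\pi(F=1)\ge1-\omega$. For $x\in\{0,1\}$, take $\chi=(x-R)/(1-p_0)$. The terminal mean is then $x$ if $F'=1$, and $(R-p_0x)/(1-p_0)\in[0,1]$ otherwise. Since $\Pr_\pi(F'=1)\ge1-2\omega$, the two returns differ by at least $1-4\omega>\varepsilon$. So (7) holds.

**Proof of Theorem 5.1(c).** It remains to prove the lower bound. Use the strong flag $F\equiv1$ with $t=0$ and $p_0=r_0$. The features follow $P$, so both lifts lie in $\mathfrak M_{\rm cond}$. ∎

**Proof of Corollary 5.2.** Since $P>0$, we have $P\ge\beta q$ for some $\beta>0$ and probability vector $q$. Each step of any policy contracts the oscillation of a function by the factor $1-\beta$. So all step-$h$ occupancies converge geometrically. Covariances of bounded functions of transitions also decay geometrically in their separation. For fixed $t$ this gives

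$$K(t)=HI+O(1),\qquad \sigma(t)=O(\sqrt H),\qquad C_0=O(1).$$

By linear independence, the span of the source occupancies converges to the stationary span. Moreover, $\delta_h$ is at least $\beta$ times the $L_1$ distance from $\rho_h^\pi$ to the step-$h$ span. Hence there are $h_0$ and $\delta\in(0,1]$, independent of $H$, with $\delta_h\ge\delta$ for all $h\ge h_0$. In particular $\tau\le h_0$, and Theorem 5.1(a) gives the upper bound.

For the lower bound, collect the bits $b_{h_0},\dots,b_{h_0+L-1}$. At time $t=h_0+L$, replace them by the flag $F=1\{\sum b_h\ge\delta L/2\}$. Under each source the bits are i.i.d. uniform and independent of the current feature, by Lemma A.2. So $F$ is Bernoulli$(p_0)$ and independent of $z_t$, with

$$2^{-L}\le p_0\le4/(\delta^2L).$$

Under $\pi$ the sum has mean at least $\delta L$. For $h<h'$ we have $|\mathrm{Cov}(b_h,b_{h'})|\le2(1-\beta)^{h'-h-1}$, so its variance is at most $5L/\beta$. Therefore $\Pr_\pi(F=0)\le20/(\beta\delta^2L)$.

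A sufficiently large constant $L$ makes $F$ a strong flag. Both resulting lifts are jointly exact, with concentrability at most $2^LC_0$. Inequality (7) gives $\log n\ge HI-O(\sqrt H)$. ∎

### B.2 Guaranteed return

**Proof strategy.** Signed mixtures satisfy the true flow equations, so a classifier can recover their policies. For the converse, duality gives a majorant of the reward with the same mean under every source. A counter driven by this majorant preserves joint exactness and catches every policy that earns more.

**Proof of Theorem 5.3(a).** Draw $n$ uniform source labels. For each, take the last state–action pair of an unused episode of that source. This gives i.i.d. triples with $s\sim\bar d=\frac1m\sum_jd_j$ and $(i,a)\sim\theta^*(\cdot\mid s)$. Fit $\hat\theta$ on $n'=\lfloor n/2\rfloor$ of them.

For $\theta\in\Theta$, put $D_\theta=1-\mathbb E_{\bar d}\sum_{i,a}\sqrt{\theta\theta^*}$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $\theta$ is at least as likely as $\theta^*$ with probability at most $\exp(-n'D_\theta)$. Also $(\mathbb E_{\bar d}\|\theta-\theta^*\|_1)^2\le8D_\theta$. Hence, with probability at least $1-1/(2n)$,

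$$\mathbb E_{\bar d}\|\hat\theta-\theta^*\|_1=O(\epsilon_n),\qquad \epsilon_n=\sqrt{(\log|\Theta|+m\log n)/n}.$$

Define $\hat v_\alpha(s,a)=m\bar d(s)\sum_i\alpha_i\hat\theta(i,a\mid s)$. Then $\|\hat v_\alpha-v_\alpha\|_1=O(mB\epsilon_n)$ for all admissible $\alpha$.

Let $x=(\hat v_\alpha)_+$, with state marginal $d_x$ and conditional policy $\pi_\alpha$, chosen arbitrarily where $d_x=0$. Let $P_{\pi_\alpha}$ be the state transition matrix of this policy. Since $v_\alpha$ satisfies the flow equations,

$$\big\|(\mathrm{Id}-\gamma P_{\pi_\alpha}^\top)(d_x-d^{\pi_\alpha})\big\|_1\le(1+\gamma)\|x-v_\alpha\|_1.$$

Inverting, as in Anonymous (2027, Equation 31), gives $\|\rho^{\pi_\alpha}-v_\alpha\|_1\le2H\|x-v_\alpha\|_1$. Moreover, $\|x-v_\alpha\|_1\le\|\hat v_\alpha-v_\alpha\|_1+\|(v_\alpha)_-\|_1$. Thus

$$J(\pi_\alpha)\ge G_{2H}(\alpha)-O(HmB\epsilon_n).$$

To select $\alpha$, estimate each $J_i$ by the average last reward of its episodes. Estimate $\|(\hat v_\alpha)_-\|_1$ by averaging $m\sum_a(\sum_i\alpha_i\hat\theta(i,a\mid s))_-$ over the held-out states. This summand lies in $[0,mB]$ and is $m$-Lipschitz in $\alpha$ for the maximum norm. Apply Hoeffding's inequality on a grid of mesh $B/n$. With probability at least $1-1/(2n)$, the resulting estimate of $G_{2H}$ is uniformly accurate to $O(HmB\epsilon_n)$. Its maximizer satisfies the claim. ∎

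**The dual majorant.** We have $G_\lambda(\alpha)=\min_{r\le\bar r\le r+\lambda}\langle v_\alpha,\bar r\rangle$. For fixed $\bar r$, the supremum over $\alpha$ is finite only if all the $\langle\rho_i,\bar r\rangle$ agree. The minimax theorem therefore supplies $\bar r$ with

$$r\le\bar r\le r+\lambda,\qquad\langle\rho_i,\bar r\rangle=V_\lambda\quad\text{for all }i. \tag{8}$$

The bound $V_\lambda\le1$ follows from $\langle v_\alpha,r\rangle\le1+\|(v_\alpha)_-\|_1$. Linear programming duality likewise gives a majorant with common mean $V_{\rm core}$. Its value at $e$ is at most $1/\max_i\rho_i(e)$. This proves that $V_\lambda=V_{\rm core}$ for the stated range of $\lambda$.

**Proof of Theorem 5.3(b).** Put

$$\ell=\log(3mnH^3),\qquad\omega=\sqrt{\lambda\ell/H},\qquad\kappa=\frac1{2+2\lambda},\qquad L=\lceil2\ell/\omega\rceil.$$

The claim is trivial if $\omega>1$. It is also trivial if $V=0$, since then all reachable rewards vanish. Assume neither holds.

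Let the features follow $P$, and let the register be a counter $k\in\{0,\dots,L\}$. From $k<L$ it rises by one with probability

$$\kappa\Big[V+\frac{\beta q(z')}{P(z'\mid e)}\big(\bar r(e)-V\big)\Big].$$

From $0<k<L$ it falls by one with probability $\kappa V(1+\omega)$. From $L$ it falls with $\omega$ times that probability. Otherwise it stays put. The bracket is a convex combination of $V$ and $\bar r(e)$, so all these probabilities lie in $[0,1/2]$. The mean reward is $r(e)1\{k<L\}$.

*The sources.* By (8), averaging the rise probability over $e$ given $z'$, under any source occupancy, gives $\kappa V$. Start the counter from the stationary law $\nu$ of the resulting birth–death chain. Then (4) holds, so the lift is jointly exact and $\theta^*$ is unchanged. Detailed balance gives

$$\nu(L)\le\omega^{-1}(1+\omega)^{-L}\le\sqrt H\,\exp(-\ell).$$

The expected number of visits to $L$ in the logs is $mnH\nu(L)\le1/H$. So, with the register hidden, the logs are within total variation $1/H$ of the reference logs.

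*Every other policy.* Let $\rho$ be the occupancy of any deployed rule in the lift, and put $p=\rho(k=L)$. Given the past, $e$ and $k<L$, the counter's mean increment is at least $\kappa\beta(\bar r(e)-V)-\kappa\omega$. At $L$ it is at least $-2\kappa\omega$. On the other hand,

$$\sum_{t\ge0}\gamma^t(k_{t+1}-k_t)=-k_0+(1-\gamma)\sum_{t\ge0}\gamma^tk_{t+1}\le L.$$

Take expectations and multiply by $1-\gamma$. Since $r\le\bar r$ and $L/(\kappa H)\le12\omega$, we obtain

$$\langle\rho,r1\{k<L\}\rangle\le V(1-p)+14\omega/\beta. \tag{9}$$

The left side is the return in the lift. A rule that does not see the counter generates the same features and actions in the reference, where its return is larger by at most $p$. Weight the reference return by $V$ and the lift return by $1-V$. The terms in $p$ cancel, leaving at most $V+14\omega/\beta$.

The difference between the laws of the logs adds at most $1/H\le\omega$. Lemma A.1 then gives (3) on average over disguises, for large $N$. Some disguise is therefore a valid choice of $M_1$. ∎

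**Proof of Theorem 5.3(c).** Now $V=\max_iJ_i$. Keep $\ell$, and put $\omega=(9/\beta)\sqrt{\ell/H}$ and $L=\lceil\omega H\rceil$. Again we may assume $\omega\le1$.

Start the counter at $0$. Its attempted move $\xi_t$ is $+1$ with probability $r(e_t)/4$, is $-1$ with probability $(V+\omega)/4$, and is $0$ otherwise. Moves below $0$ are ignored. The level $L$ is absorbing and pays no reward. The drift argument above gives (9) with error $\omega+4L/H\le6\omega$. It remains to show that the sources rarely reach $L$.

Let $W$ be the unnormalized value function of source $i$ in the reference. Its oscillation satisfies $\mathrm{osc}\,W\le1+(1-\beta)\,\mathrm{osc}\,W$, so it is at most $1/\beta$. Hence $(1-\gamma)W\le V+1/(\beta H)$. Under source $i$,

$$\zeta_t=4\xi_t+V+\omega+\gamma W(z_{t+1})-W(z_t)$$

is a martingale difference with conditional range at most $9/\beta$. Reaching $L$ requires a window, of some length $l$, on which $\sum\xi_t\ge L$. On that window,

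$$\sum\zeta_t\ge4L-\frac1\beta+l\Big(\omega-\frac1{\beta H}\Big)\ge2L+\frac{l\omega}2.$$

Fix the start of the window. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, this happens for some $l$ with probability at most $\exp(-8L\omega\beta^2/81)\le\exp(-8\ell)$. An episode survives to time $t$ with probability $\gamma^t$, independently of its path. The logs therefore meet $L$ with probability at most $mnH\exp(-8\ell)\le1/H$. The proof ends as in (b). ∎

### B.3 Target identification with links

**Proof strategy.** In a jointly exact environment, the optimizing occupancy is the KL projection of $w\otimes\nu$ onto the feasible set. If $w$ is infeasible in the reference, hidden noise can bring it closer to feasibility. If $w$ is feasible but outside the core, a hidden bit makes it costly.

**Proof of Theorem 5.4.** If $w=\sum_i\alpha_i\rho_i\in\mathcal C_X$, then (1) shows that $w\otimes\nu$ is the same combination of the full source occupancies. It is feasible, so it is its own projection.

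Now suppose $w\notin\mathcal C_X$, and let $p$ be the reference target. We construct a jointly exact lift $M'$ with the same law of logged features and actions and with $\mathcal T(M')\ne p$. Lemma A.1 and the triangle inequality then give the claim with $\Delta=\|\mathcal T(M')-p\|_1/3$.

In each model below a strictly positive occupancy is feasible, so the projection is strictly positive. The optimality conditions then say that its log ratio to the tilt equals $\gamma\,\mathbb E[W(s')\mid s,a]-W(s)$ for some potential $W$. The potential is unique because $\gamma<1$. In the reference, write $\log(p/w)=\gamma PW-W$.

*Case 1: $p\ne w$.* Then $W$ is nonconstant. Choose $g\in\mathbb R^{\mathcal Z}$ with $\sum_zg(z)=0$ and $g^\top W\ne0$, and choose a nonconstant $\chi:\mathcal A\to\{\pm1\}$. Let the register be a fresh uniform sign $b$ at every step. For small $\kappa>0$, draw the next feature from

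$$P(z'\mid e)+\kappa\,b\,\chi(a)\,g(z').$$

The sources ignore $b$. Their feature paths therefore have the reference law, and the lift is jointly exact.

The occupancy $p\otimes\mathrm{Unif}$ is feasible. Suppose it were optimal, with potential $W'(z,b)$. Averaging the optimality condition over $b$ shows, by uniqueness, that $W'$ averages to $W$. The condition then reads

$$W'(z,b)-W(z)=\gamma\kappa\,b\,\chi(a)\,g^\top W\quad\text{for every }a,$$

which is impossible. The optimum thus has divergence strictly below $D_{\rm KL}(p\|w)$. By data processing, its feature marginal is not $p$.

*Case 2: $p=w$.* The probability vector $w$ lies outside the linear span of the sources. Choose $u$ with $\|u\|_\infty\le1$, $\langle\rho_i,u\rangle=0$ for all $i$, and $\delta=\langle w,u\rangle>0$. Write $P\ge\beta q$ with $\beta>0$ and $q$ uniform.

Let the features follow $P$. The register is a sign, initially uniform. At each step it is redrawn with mean $\beta q(z')u(e)/P(z'\mid e)$. Lemma A.2 gives joint exactness.

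Write the optimal potential as $W_0(z)+bW_1(z)$, and put $c=\beta q^\top W_1$. The optimizer is

$$\rho(e,b)=\tfrac12w(e)\exp\big\{\gamma PW_0(e)-W_0(z)+\gamma c\,u(e)-bW_1(z)\big\}.$$

Suppose its feature marginal were $w$. Summing over $b$ would give

$$\gamma PW_0-W_0+\gamma cu+\log\cosh W_1=0.$$

Both $\rho_1$ and $w$ satisfy the reference flow equations, so they give $\gamma PW_0-W_0$ the same mean. Therefore

$$\langle\rho_1,\log\cosh W_1\rangle=\gamma c\delta+\langle w,\log\cosh W_1\rangle. \tag{10}$$

Under $\rho$, the mean of $b$ given $z$ is $-\tanh W_1(z)$. The flow equation of the lift then gives $-w(z)\tanh W_1(z)=\gamma\beta\delta q(z)$, where $w(z)=\sum_aw(z,a)$. Hence $W_1$ vanishes nowhere, and $\gamma c\delta=-\langle w,W_1\tanh W_1\rangle$.

Since $x\tanh x>\log\cosh x$ for $x\ne0$, the right side of (10) is negative. Its left side is nonnegative. This contradiction shows that $\mathcal T(M')\ne p$. ∎
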